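# A MARTIN REPRESENTATION FOR THE OPTIMALITY EQUATION OF SMOOTH, CONTROLLABLE, PERIODIC MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Markov potential theory has two basic theorems. The Riesz decomposition splits a nonnegative superregular function into a potential and a regular function. The Martin representation (Doob [4], Hunt [10]) identifies the nonnegative regular functions with measures on a boundary. Yasuda [17] carried the first theorem over to Markov decision processes (MDP). He wrote the increment of rewards as a potential, charged by the improvement of the policy, plus a regular function. This paper concerns the second theorem.

The regular functions of an MDP are the solutions of the optimality equation

$$g+u=Tu, \tag{1.1}$$

where $T$ is the dynamic programming operator and $g$ is a constant. They are the points at which Howard's improvement routine [9] stops. On a denumerable state space there are usually many of them.

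They have been described in three situations. Schweitzer and Federgruen [15] and Akian and Gaubert [1] treated finite state spaces. Akian, Gaubert and Walsh [2] constructed a Martin boundary for deterministic transitions. Finally, the classical theory applies when (1.1) is linear, or becomes linear in $e^u$ as in Todorov [16]. For random walks it gives the integral representations of Choquet and Deny [3], of Doob, Snell and Williamson [5], and of Margulis [13]. The same substitution parametrizes the bounded entire solutions of Burgers' equation by measures; see Gallay and Scheel [6], who also discuss open problems for general fluxes.

Our aim is a Martin representation for stochastic control that does not depend on a linearization. We consider MDP with the following properties.

- The model is *periodic*: it is invariant under a free action of $\mathbb Z^d$ with finitely many orbits, and each state has finitely many actions and successors.
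- It is *smooth*: the reward of a mixed action has a smooth, nondegenerate conjugate (Assumption 1). Entropy regularization and Gaussian reward shocks both give this.
- It is *controllable*: any state can be reached from any other in finite mean time (Assumption 2).

A solution is called *tempered* if it decreases at most linearly. The simplest solutions are linear up to a periodic term. Their slopes form a set $\Sigma\subset\mathbb R^d$, which is empty, a point, or the boundary of a strictly convex body.

The main result, Theorem 4, is the following. *Under the three assumptions, the tempered solutions of (1.1), taken up to additive constants, are in one-to-one correspondence with all probability measures on $\Sigma$. The correspondence is a homeomorphism. The measure attached to $u$ is the law of the limiting slope of $u$ along the chain that $u$ selects.*

This measure space is also the Poisson boundary of that chain (Theorem 3). This identifies the regular term in the increment between two tempered solutions at bounded distance (Theorem 5).

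The proof applies the decomposition into a potential and a regular function to the increment between a solution and its own translate. The regular term is linear in the translation, so the solution is convex along orbits. The potential term measures its curvature and decays like $1/n$ along the chain. This rate allows us to compare two chains with the same limiting slope. The use of translates goes back to [3]. The curvature inequality is in the spirit of Li and Yau [12], and the crosswise comparison of two solutions follows the uniqueness argument of Lasry and Lions [11].

Section 4 treats (1) the linear case, (2) the regularized case, (3) the average reward of an unimprovable policy, and (4) the nilpotent case. It ends with examples showing that smoothness, controllability and temperedness cannot be omitted. In particular, Theorem 4 does not extend to finite-action models without regularization.

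## 2. Potential theory

Let $\mathbb Z^d$, $d\ge1$, act freely on a denumerable set $S$ with finitely many orbits. The translate of $i$ by $z$ is written $i+z$. Choose a set $D$ containing one state of each orbit, and a state $o\in D$. The position $\chi(i)\in\mathbb Z^d$ is defined by $i\in D+\chi(i)$. A function on $S$ is *periodic* if it is invariant under translations.

In state $i$ there is a finite set $A(i)$ of actions. Action $a$ leads to $j$ with probability $q_{ij}(a)$, which is positive for finitely many $j$. The decision maker chooses a probability vector $\alpha$ on $A(i)$ and receives a reward $r(i,\alpha)$, continuous in $\alpha$. All these data are invariant under translations. A policy chooses $\alpha$ as a function of the history. For $y\in\mathbb R^{A(i)}$ and a function $f$ on $S$, put

$$\Phi_i(y)=\max_\alpha\{r(i,\alpha)+\alpha\cdot y\},\qquad \partial f(i)=\Big(\sum_jq_{ij}(a)f(j)-f(i)\Big)_{a\in A(i)},$$

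$$Tf(i)=f(i)+\Phi_i(\partial f(i)).$$

The operator $T$ is monotone, and it commutes with translations and with the addition of constants. Equation (1.1) says that $\Phi_i(\partial u(i))=g$ for all $i$.

**ASSUMPTION 1.** Each $\Phi_i$ is twice continuously differentiable, and at every point the kernel of its Hessian consists of the constant vectors only.

**ASSUMPTION 2.** For any $i,j\in S$, some policy leads from $i$ to $j$ in finite expected time.

The unique maximizing $\alpha$ is the gradient $\Phi_i'(y)$. Its entries are positive. Indeed, an entry that vanished would be at its minimum, and the corresponding unit vector would lie in the kernel of the Hessian. Write $\operatorname{osc}y=\max_ay_a-\min_ay_a$. For $y,y'$ in a bounded set, Taylor's formula gives positive constants $c,C$ with

$$c\operatorname{osc}(y'-y)^2\le\Phi_i(y')-\Phi_i(y)-\Phi_i'(y)\cdot(y'-y)\le C\operatorname{osc}(y'-y)^2. \tag{2.1}$$

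Let $P_f$ be the Markov matrix of the stationary policy $i\mapsto\Phi_i'(\partial f(i))$. Then

$$Tf'\ge Tf+P_f(f'-f)\quad\text{for all functions } f,f'. \tag{2.2}$$

**DEFINITION 1.** A solution $u$ of (1.1) is *tempered* if $u\ge-K(1+|\chi|)$ for some $K$. For fixed $g$, the set of tempered solutions is denoted by $\mathcal H$. For $u\in\mathcal H$, the law of the chain $(X_n)$ with matrix $P_u$ started at $i$ is $\mathbb P_i^u$.

Write $i\to j$ if $q_{ij}(a)>0$ for some $a$, and let $B(i,R)$ be the set of states reachable from $i$ in at most $R$ steps. By Assumption 2 this graph is strongly connected. By periodicity, a bound on $|\chi(j)-\chi(i)|$ gives a bound on the number of steps from $i$ to $j$. We use the notation

$$|\nabla f|(i)=\max_{i\to j}|f(j)-f(i)|,\qquad \delta f(i)=\big(f(i+e_k)-f(i)\big)_{k\le d},\qquad M_Rf(i)=\max_{B(i,R)}f,$$

where $e_1,\dots,e_d$ is the basis of $\mathbb Z^d$. The maximum norm of $\partial f(i)$ is written $|\partial f|(i)$, so that $|\partial f|\le|\nabla f|$. Vectors of $\mathbb R^d$ carry the Euclidean norm. Unless stated otherwise, positive constants $c,C$ depend only on the model and on $g$, and $C_R$ depends also on $R$.

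**LEMMA 1.** (a) *Every $u\in\mathcal H$ satisfies $|\nabla u|\le C$. If each action leads to a single state, then every solution of (1.1) is tempered.*

(b) *For each $\eta>0$ there is $m$ such that $|\nabla f|\le mM_m|\partial f|+\eta M_m|\nabla f|$ for all $f$. In particular, if $|\nabla f|$ is bounded and $\partial f=0$, then $f$ is constant.*

(c) *For each $R$ there is $m$ such that $M_Rf\le2f+2mM_m|\partial f|$ for all $f\ge0$.*

PROOF. Take a policy from $i$ whose hitting time $\tau$ of $j$ has finite mean, and let $\alpha_n$ be its mixed actions. Then $m\Pr(\tau>m)\to0$ and

$$Ef(X_{\tau\wedge m})-f(i)=E\sum_{n<\tau\wedge m}\alpha_n\cdot\partial f(X_n). \tag{2.3}$$

Each part uses only finitely many pairs $(i,j)$ up to translation.

A solution satisfies $\alpha\cdot\partial u\le g+\|r\|$ for all $\alpha$, where $\|r\|=\max|r|$. If $u$ is tempered, then $\liminf_mEu(X_{\tau\wedge m})\ge u(j)$. Hence

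$$u(j)-u(i)\le(g+\|r\|)E\tau. \tag{2.4}$$

Apply this to each edge in both directions. For deterministic actions $\tau$ can be taken bounded, so (2.4) needs no growth condition. This proves (a).

For $i\to j$, (2.3) gives

$$|f(j)-f(i)|\le mM_m|\partial f|(i)+(m+1)\Pr(\tau>m)\,M_m|\nabla f|(i),$$

which proves (b). For $f\ge0$ and $j\in B(i,R)$ it gives $f(j)\Pr(\tau\le m)\le f(i)+mM_m|\partial f|(i)$, which proves (c). ∎

By (a), the set $\mathcal H_0=\{u\in\mathcal H:u(o)=0\}$ is compact under pointwise convergence.

A Markov matrix $P$ is called *elliptic* if $P_{ij}\ge\varepsilon$ for $i\to j$ and $P_{ij}=0$ otherwise. We fix $\varepsilon>0$ so that $P_f$ is elliptic whenever $|\nabla f|$ obeys the bound in (a). A function is *regular* for $P$ if $Pf=f$, and *superregular* if $Pf\le f$. For elliptic $P$ and $f\ge0$,

$$M_Rf\le\varepsilon^{-R}\sum_{n=0}^RP^nf,\qquad\text{and so}\quad M_Rf\le C_Rf\ \text{ if $f$ is superregular.} \tag{2.5}$$

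The next lemma estimates the charge of the increment between two solutions. Relative entropy is denoted by $\operatorname{Ent}$.

**LEMMA 2.** *Let $u,v\in\mathcal H$ and $w=v-u$. Then $w$ is regular for some elliptic matrix, and*

$$c|\partial w|^2\le w-P_uw\le C|\partial w|^2, \tag{2.6}$$

$$\sum_j|(P_u-P_v)_{ij}|\le C|\partial w|(i), \tag{2.7}$$

$$\operatorname{Ent}(\mathbb P_i^u\mid\mathbb P_i^v)\le C\sum_{n\ge0}P_u^n|\partial w|^2(i). \tag{2.8}$$

PROOF. Put $y=\partial u(i)$ and $y'=\partial v(i)$, so that $\Phi_i(y)=\Phi_i(y')$. The probability vector $\bar\alpha=\int_0^1\Phi_i'(y+t(y'-y))\,dt$ satisfies $\bar\alpha\cdot\partial w(i)=0$. This gives the elliptic matrix, and also

$$|\partial w|(i)\le\operatorname{osc}\partial w(i)\le2|\partial w|(i). \tag{2.9}$$

The middle term of (2.1) equals $(w-P_uw)(i)$, which proves (2.6). Since $\Phi_i'$ is locally Lipschitz, (2.7) holds. By ellipticity, the relative entropy of the two $i$-th rows is at most $C|\partial w|^2(i)$. The chain rule for entropy gives (2.8). ∎

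**LEMMA 3.** *There is $R_0$ such that $|\nabla f|\le CM_{R_0}|\delta f|$ whenever $f$ is regular for an elliptic matrix $Q$.*

PROOF. By translation it suffices to consider $i\in D$. Let $\tilde f$ be the periodic function equal to $f$ on $D$. Subtracting a constant from $f$, we may suppose $\min\tilde f=0$. Put $\eta=M_{R_0}|\delta f|(i)$. For $R_0$ large, $|f-\tilde f|\le C\eta$ at all successors of states in $D$, so $Q\tilde f\le\tilde f+C\eta$ on $D$. Thus $\varepsilon\tilde f(j')\le\tilde f(j)+C\eta$ for edges $j\to j'$ starting in $D$, and by periodicity for all edges. Following paths of bounded length from a zero of $\tilde f$ to each orbit, we get $\tilde f\le C\eta$. Hence $|\nabla f|(i)\le C\eta$. ∎

**LEMMA 4.** *Let $f$ be bounded and superregular for an elliptic $P$. Then $f(X_n)$ has an almost sure limit $f_\infty$, and*

$$f(i)=\sum_{n\ge0}P^n(f-Pf)(i)+E_if_\infty. \tag{2.10}$$

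*For every $R$, almost surely $\max_{j\in B(X_n,R)}|f(j)-f_\infty|\to0$.*

PROOF. The first two assertions are the supermartingale convergence theorem and the Riesz decomposition. The increments of a bounded supermartingale have summable second moments. By ellipticity, $\sum_nE_i|\nabla f|^2(X_n)<\infty$. By (2.5) the same holds for $M_R|\nabla f|^2$, which proves the last assertion. ∎

We can now construct the boundary.

**THEOREM 1.** *Suppose Assumptions 1 and 2. For each $\theta\in\mathbb R^d$ there are a unique number $\gamma(\theta)$ and a unique function $u_\theta$ such that*

$$u_\theta(o)=0,\qquad u_\theta(i+z)=u_\theta(i)+\theta\cdot z,\qquad \gamma(\theta)+u_\theta=Tu_\theta.$$

*Let $b(\theta)\in\mathbb R^d$ be the mean velocity of $\chi(X_n)$ under $P_\theta=P_{u_\theta}$. Then*

$$\gamma(\theta')>\gamma(\theta)+(\theta'-\theta)\cdot b(\theta)\qquad\text{for }\theta'\ne\theta, \tag{2.11}$$

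*and $\gamma(\theta)\to\infty$ as $|\theta|\to\infty$.*

PROOF. Gaubert and Gunawardena [7] proved the following. Let $F$ be a monotone self-map of $\mathbb R^N$ commuting with the addition of constants. Draw an edge from $k$ to $l$ if $F_k(t\mathbf 1_l)\to\infty$ as $t\to\infty$. If this graph is strongly connected, then $F(x)-x$ is constant for some $x$. This applies to the map $f\mapsto T(\theta\cdot\chi+f)-\theta\cdot\chi$ on periodic functions, and gives existence.

Let $(\gamma,u)$ and $(\gamma',u')$ be such pairs for slopes $\theta$ and $\theta'$, possibly equal, and put $w=u'-u$. The matrix $P_u$ induces an irreducible chain on the finite set of orbits. The velocity $b$ is the stationary mean of the periodic function $P_u\chi-\chi$. By (2.1), the periodic function $\gamma'-\gamma-(P_uw-w)$ is nonnegative. Taking its stationary mean gives

$$\gamma'\ge\gamma+(\theta'-\theta)\cdot b.$$

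In case of equality, (2.1) shows that every entry of every $\partial w(i)$ equals $\gamma'-\gamma$. Then (2.3) gives $w(j)-w(i)=(\gamma'-\gamma)E\tau$. Exchanging $i$ and $j$, we find that $\gamma'=\gamma$ and $w$ is constant. This proves (2.11). For $\theta=\theta'$ equality holds by symmetry, so it also proves uniqueness. The growth of $\gamma$ follows from (2.4) with $j=i\pm e_k$. ∎

**DEFINITION 2.** The functions $u_\theta$ are the *plane solutions*. The *boundary* is $\Sigma=\{\theta:\gamma(\theta)=g\}$.

By Theorem 1, $\Sigma$ is empty if $g<\min\gamma$ and a single point if $g=\min\gamma$. Otherwise it is the boundary of a compact strictly convex body. Lemmas 2 and 3 give

$$|\nabla(u-u_\theta)|\le CM_{R_0}|\delta u-\theta|\qquad(u\in\mathcal H,\ \theta\in\Sigma). \tag{2.12}$$

In particular $P_\theta$ is continuous on $\Sigma$. The Poisson equation of the chain on orbits gives a unique periodic $\psi_\theta:S\to\mathbb R^d$ with $\psi_\theta(o)=0$ and

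$$P_\theta(\chi+\psi_\theta)=\chi+\psi_\theta+b(\theta). \tag{2.13}$$

Both $b(\theta)$ and $\psi_\theta$ are continuous, hence bounded, on $\Sigma$.

## 3. Theorems

Throughout this section the model is periodic and satisfies Assumptions 1 and 2. Fix $u\in\mathcal H$ and write $P=P_u$. Each translate of $u$ belongs to $\mathcal H$. By Lemmas 1 and 2, the increment

$$w_z(i)=u(i+z)-u(i)$$

is bounded and superregular for $P$.

**LEMMA 5.** *Almost surely, $\delta u(X_n)$ converges to a point $\Theta=\Theta_u$ of $\Sigma$. With $\bar\theta(i)=\bar\theta_u(i)=E_i\Theta$,*

$$\rho_z:=w_z-\bar\theta\cdot z=\sum_{n\ge0}P^n(w_z-Pw_z)\ge0. \tag{3.1}$$

*Consequently, for all $i,j\in S$,*

$$u(j)-u(i)\ge\bar\theta(i)\cdot(\chi(j)-\chi(i))-C. \tag{3.2}$$

PROOF. The components of $\delta u$ are the functions $w_{e_k}$. By Lemma 4, $\delta u$ tends to a limit $\Theta$ uniformly on $B(X_n,R)$, for every $R$. Hence $w_z(X_n)\to\Theta\cdot z$, and (3.1) is (2.10).

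The functions $u(\cdot+\chi(X_n))-u(o+\chi(X_n))$ have a limit point in $\mathcal H_0$. It is a plane solution of slope $\Theta$, so $\Theta\in\Sigma$. For (3.2) take $z=\chi(j)-\chi(i)$, and note that $i+z$ is within a bounded distance of $j$. ∎

**DEFINITION 3.** The *boundary measure* $\nu_u$ is the law of $\Theta_u$ under $\mathbb P_o^u$. The *curvature* of $u$ is

$$s=s_u=\sum_{|z|_1\le2}w_z=\sum_{|z|_1\le2}\rho_z .$$

Thus $0\le s\le C$, and $s$ is a potential. The main estimate says that its charge controls its square.

**LEMMA 6.** *For every $R$,*

$$|\delta u(j)-\delta u(i)|\le C_R\,s(i)\qquad(j\in B(i,R)). \tag{3.3}$$

*There is $R_*$, independent of $u$, such that*

$$s^2\le CM_{R_*}(s-Ps). \tag{3.4}$$

*Moreover,*

$$P^ns\le\frac C{n+1},\qquad\sum_{n\ge0}P^n(s^2)\le Cs. \tag{3.5}$$

PROOF. The $l$-th component of $\delta w_{e_k}$ is $\rho_{e_k+e_l}-\rho_{e_k}-\rho_{e_l}$, so $|\delta w_{e_k}|\le Cs$. Lemmas 2 and 3 and (2.5) give

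$$|\nabla w_{e_k}|\le C_1s. \tag{3.6}$$

A further use of (2.5) proves (3.3).

For a bound in the opposite direction, note that $2s(i)=\sum_{|z|_1\le2}\{w_z(i)-w_z(i-z)\}$. Each of these $w_z$ is a signed sum of at most two translates of the functions $w_{e_k}$. Hence, for some fixed $R_1$,

$$s\le C_2\max_kM_{R_1}|\nabla w_{e_k}|.$$

Put $\kappa=(s-Ps)^{1/2}$. By (2.6), $|\partial w_z|\le C\kappa$ for $|z|_1\le2$, and so $|\partial s|\le C\kappa$. Apply Lemma 1(b) to $w_{e_k}$ with $\eta=1/(4C_1C_2)$, and use (3.6). We obtain

$$s\le CM_{R_1+m}\kappa+\tfrac14M_{R_1+m}s.$$

By Lemma 1(c), the last term is at most $\frac12s+CM_{m'}\kappa$ for some $m'$. This proves (3.4).

By (2.5), it follows that $s^2\le C(s-P^Ns)$ with $N=R_*+1$. Applying $P^n$ and summing over $n$ gives the second part of (3.5). By Jensen's inequality, the nonincreasing sequence $a_n=P^ns(i)$ satisfies $a_n^2\le C(a_n-a_{n+N})$. Hence $1/a_{n+N}-1/a_n\ge1/C$ as long as $a_{n+N}>0$, which gives the first part. ∎

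**THEOREM 2.** *For every $u\in\mathcal H$ and all $n\ge0$,*

$$E_o|\delta u(X_n)-\Theta|^2\le\frac C{n+1},\qquad E_o|\chi(X_n)-n\,b(\Theta)|^2\le Cn, \tag{3.7}$$

*where $C$ does not depend on $u$.*

PROOF. Let $f=w_{e_k}$, fix $i$, and put $F=(f-f(i))^2$. By (2.6) and (3.6),

$$PF-F\le|\nabla f|^2+C|Pf-f|\le Cs^2 .$$

Summing along the chain and using (3.5), we get $E_i|\Theta-\delta u(i)|^2\le Cs(i)$. The Markov property and (3.5) now give the first estimate.

Put $\eta_n=|\nabla(u-u_\Theta)|(X_n)$. By (2.12) and (3.3), $\eta_n\le C|\delta u(X_n)-\Theta|+Cs(X_n)$. Since $s^2\le Cs$,

$$E_o\eta_n^2\le C/(n+1). \tag{3.8}$$

Let $\varphi_\theta=\chi+\psi_\theta$. By (2.13), for every $\theta\in\Sigma$ and every path,

$$\varphi_\theta(X_n)-\varphi_\theta(X_0)-nb(\theta)=\sum_{k<n}\{\varphi_\theta(X_{k+1})-P\varphi_\theta(X_k)\}+\sum_{k<n}(P-P_\theta)\varphi_\theta(X_k).$$

The function $\varphi_\theta$ is a combination of $\chi$ and the indicators of the orbits, with coefficients bounded in $\theta$. So the first sum is the same combination of finitely many fixed martingales with bounded increments. Its supremum over $\theta$ has $L^2$ norm at most $C\sqrt n$.

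Now put $\theta=\Theta$. By (2.7) the second sum is bounded by $C\sum_{k<n}\eta_k$, whose $L^2$ norm is at most $C\sqrt n$ by (3.8). Since $\psi_\theta$ is bounded, the second estimate follows. ∎

The two rates in (3.7) cancel, and we use this as follows. Suppose $u,v\in\mathcal H$ and $\nu_u=\nu_v$. Construct paths $X$ and $Y$ with laws $\mathbb P_o^u$ and $\mathbb P_o^v$ so that $\Theta_u(X)=\Theta_v(Y)$, and so that they are conditionally independent given this common value. We call this the *boundary coupling*.

**LEMMA 7.** *In the boundary coupling, the variables*

$$Z_n=|\bar\theta_u(X_n)-\bar\theta_v(Y_n)|\;|\chi(X_n)-\chi(Y_n)|$$

*satisfy $\sup_nEZ_n\le C$.*

PROOF. The vector $\bar\theta_u(X_n)$ is the conditional mean of $\Theta$ given $X_0,\dots,X_n$. So it is at least as close to $\Theta$ in $L^2$ as $\delta u(X_n)$ is, and likewise for $Y$. By (3.7), the two factors of $Z_n$ have $L^2$ norms at most $C/\sqrt{n+1}$ and $C\sqrt n$. ∎

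**THEOREM 3.** *Let $u\in\mathcal H$. Every shift-invariant event of the chain $P_u$ coincides almost surely with an event determined by $\Theta_u$. Hence the bounded regular functions of $P_u$ are exactly the functions $i\mapsto E_i\phi(\Theta)$ with $\phi\in L^\infty(\nu_u)$.*

PROOF. By irreducibility, all the laws $\mathbb P_i^u$ have the same invariant null events. Let $\Gamma$ be an invariant event of positive probability, and put $h(i)=\mathbb P_i^u(\Gamma)>0$. Then $h$ is regular and $h(X_n)\to\mathbf 1_\Gamma$. We may therefore replace $\Gamma$ by the event $\{h(X_n)\to1\}$.

Let $v=u(\cdot+z)$. The law $\mathbb P_i^v$ is that of $(X_n-z)$ under $\mathbb P^u_{i+z}$. By Lemma 4, $h(X_n-z)-h(X_n)\to0$ almost surely, so $\mathbb P_i^v(\Gamma)=h(i+z)$. By (2.8), (2.6) and (3.1), $\operatorname{Ent}(\mathbb P_i^u\mid\mathbb P_i^v)\le C\rho_z(i)$. Restricting both laws to the partition $\{\Gamma,\Gamma^c\}$ cannot increase the entropy, and we get

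$$h(i)\log\frac1{h(i+z)}\le C\rho_z(i)+\log2 . \tag{3.9}$$

Take the boundary coupling of $u$ with itself, and put $z_n=\chi(Y_n)-\chi(X_n)$. The state $X_n+z_n$ is within a bounded distance of $Y_n$. By (3.2),

$$\rho_{z_n}(X_n)\le u(Y_n)-u(X_n)-\bar\theta(X_n)\cdot z_n+C\le Z_n+C.$$

On the event $\{X\in\Gamma,\ Y\notin\Gamma\}$ we have $h(X_n)\to1$ and, by Lemma 4, $h(X_n+z_n)\to0$. There (3.9) forces $Z_n\to\infty$. By Lemma 7 and Fatou's lemma, this event is null.

By conditional independence its probability is $E[p(1-p)]$, where $p=\mathbb P^u_o(\Gamma\mid\Theta)$. So $p\in\{0,1\}$ almost surely, which is the first assertion. The second follows from (2.10). ∎

We come to the representation theorem.

**THEOREM 4.** *Let a periodic MDP satisfy Assumptions 1 and 2, and let $g\in\mathbb R$. The map $u\mapsto\nu_u$ is a homeomorphism from the set $\mathcal H_0$ of tempered solutions of $g+u=Tu$ with $u(o)=0$, under pointwise convergence, onto the set of all probability measures on $\Sigma$, under weak convergence.*

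PROOF. If $\Sigma$ is empty, so is $\mathcal H_0$, by Lemma 5. Suppose that $\Sigma$ is not empty.

(a) *Continuity.* For fixed $n$, the law of $\delta u(X_n)$ under $\mathbb P_o^u$ is a continuous function of finitely many values of $u$. By (3.7) it is within Wasserstein distance $C/\sqrt{n+1}$ of $\nu_u$, uniformly in $u$. Hence $u\mapsto\nu_u$ is continuous. As $\mathcal H_0$ is compact, it remains to show that the map is injective and has dense image.

(b) *Injectivity.* Let $\nu_u=\nu_v$, put $w=v-u$, and take the boundary coupling. Define $I_n=E[w(Y_n)-w(X_n)]$. Applying (2.6) to the pairs $(u,v)$ and $(v,u)$, we obtain

$$I_n\ge c\sum_{k<n}E\big[|\partial w|^2(X_k)+|\partial w|^2(Y_k)\big]. \tag{3.10}$$

On the other hand, (3.2) for $v$ at $Y_n$ and for $u$ at $X_n$ gives

$$w(Y_n)-w(X_n)=\{v(Y_n)-v(X_n)\}+\{u(X_n)-u(Y_n)\}\le Z_n+C.$$

By Lemma 7, therefore,

$$\sum_{k\ge0}E\big[|\partial w|^2(X_k)+|\partial w|^2(Y_k)\big]\le C. \tag{3.11}$$

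By (2.8), the laws $\mathbb P_o^u$ and $\mathbb P_o^v$ are equivalent. We shall show that in fact $I_n\to0$.

The vector $\partial w$ sees only averages over the random transitions, so we first bound the full gradient. Put $\sigma=s_u+s_v$. By Lemmas 2 and 3 and (3.3),

$$M_R|\nabla w|\le C_3|\delta w|+C_R\,\sigma,$$

where $C_3$ does not depend on $R$. Also $|\delta w|\le C_4M_{R_2}|\nabla w|$ for some fixed $R_2$. Lemma 1(b) with $\eta=1/(2C_3C_4)$ yields

$$|\delta w|\le CM_{R_2+m}|\partial w|+\tfrac12|\delta w|+C\sigma .$$

Hence

$$|\nabla w|\le C\big(M_{R_2+m}|\partial w|+s_u+s_v\big). \tag{3.12}$$

Along $X$, the first two terms on the right have summable second moments, by (2.5), (3.11) and (3.5). For the third, let $f=s_v-P_vs_v\ge0$. By (3.4) and (2.5), $s_v^2\le C\sum_{n\le R_*}P_u^nf$. By (2.7) and (2.5),

$$f\le s_v-P_us_v+C|\partial w|\,s_v .$$

Put $J_n=\sum_{k<n}Es_v^2(X_k)$. The expectations of $s_v-P_us_v$ telescope along $X$, and $f$ is bounded. Thus (3.11) and the Cauchy–Schwarz inequality give $J_n\le C+C\sqrt{J_n}$, and $J_n$ is bounded. We conclude that

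$$\sum_kE|\nabla w|^2(X_k)<\infty. \tag{3.13}$$

The same holds along $Y$, by symmetry.

By (3.13), (3.11) and (2.6), the process $w(X_n)$ is an $L^2$-bounded martingale plus a monotone process with integrable limit. So it converges almost surely and in $L^1$, and so does $w(Y_n)$.

By Theorem 3 there is a Borel function $\phi$ such that

$$\lim_nw(\omega_n)=\phi(\Theta_u(\omega))\quad\text{and}\quad\Theta_v(\omega)=\Theta_u(\omega)$$

for $\mathbb P_o^u$-almost every path $\omega$. The second equality holds because $\delta w(X_n)\to0$, by (3.13) and (2.5). Since the two laws are equivalent, both equalities also hold $\mathbb P_o^v$-almost surely.

In the boundary coupling $\Theta_u(X)=\Theta_v(Y)$, so $w(X_n)$ and $w(Y_n)$ have the same limit. Hence $I_n\to0$. Every state is visited with positive probability, so (3.10) gives $\partial w=0$. By Lemma 1(b), $w$ is constant.

(c) *Density of the image.* Let $\theta_1,\dots,\theta_N$ be distinct points of $\Sigma$. We show that every strictly positive probability vector on them is a boundary measure. Constants may now depend on these points. Write $u_l=u_{\theta_l}$ and $T_g=T-g$. For $t\in\mathbb R^N$ and $0<\lambda\le1$, put

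$$L_t=\max_l(u_l+t_l),\qquad U_t=\lambda^{-1}\log\sum_le^{\lambda(u_l+t_l)}.$$

Clearly $L_t\le U_t$ and $L_t\le T_gL_t$. Choose $R$ so that every $B(i,R)$ meets every orbit. We claim that, for small $\lambda$ and all $t$,

$$T_g^{R+1}U_t\le U_t. \tag{3.14}$$

Fix $i$, and let $(\pi_l)$ be the probability vector proportional to $e^{\lambda(u_l(i)+t_l)}$. Put $f=\sum_l\pi_lu_l$ and $V=\sum_{l\ne l'}\pi_l\pi_{l'}$. Expanding $\Phi$ about $\partial f$ by (2.1), and using (2.9), we find

$$f-T_gf\ge c\sum_l\pi_l\operatorname{osc}(\partial u_l-\partial f)^2\ge c\sum_{l,l'}\pi_l\pi_{l'}|\partial(u_l-u_{l'})|^2 .$$

For $l\ne l'$ the function $|\partial(u_l-u_{l'})|$ is periodic, and by Lemma 1(b) it is not identically zero. Hence $(f-T_gf)(j)\ge cV$ for some $j\in B(i,R)$.

The functions $f_n=T_g^nf$ decrease, and (2.2) gives $f_n-f_{n+1}\ge P_{f_n}(f_{n-1}-f_n)$. Since $|f_n-f|\le Cn$, the entries of $P_{f_n}$ on the edges are bounded away from zero for $n\le R$. Following a path of length at most $R$ from $i$ to $j$, we obtain

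$$T_g^{R+1}f(i)\le f(i)-cV.$$

For $j\in B(i,R+1)$, the numbers $\xi_l=u_l(j)-u_l(i)$ are bounded, and their variance under $\pi$ is at most $CV$. Therefore

$$U_t(j)-U_t(i)=\lambda^{-1}\log\sum_l\pi_le^{\lambda\xi_l}\le f(j)-f(i)+C\lambda V.$$

The value $T_g^{R+1}U_t(i)$ depends only on these states. So it is at most $U_t(i)+(C\lambda-c)V$, which proves (3.14).

It follows that $T_g^nL_t$ increases to a solution $v_t\in\mathcal H$ with $L_t\le v_t\le U_t$. The inequalities

$$|v_t-v_{t'}|\le\max_l|t_l-t_l'|,\qquad v_t(i+z)-v_t(i)\le\max_l\theta_l\cdot z$$

hold because they hold for $L_t$ and are preserved by $T_g$. By the second, $\Theta=\Theta_{v_t}$ lies in the convex hull of the $\theta_l$. By (2.11), $(\theta_l-\Theta)\cdot b(\Theta)<0$ unless $\theta_l=\Theta$. Hence $\Theta$ is one of the $\theta_l$. Write $\nu(t)\in\mathbb R^N$ for its law, which is continuous in $t$ by (a).

Consider the chain of $v_t$ on the event $\{\Theta=\theta_l\}$. By (3.7) and (2.11), for $l'\ne l$,

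$$n^{-1}(u_l-u_{l'})(X_n)\to(\theta_l-\theta_{l'})\cdot b(\theta_l)>0\quad\text{in probability.}$$

Since $L_{t'}\le v_{t'}\le U_{t'}$, it follows that $(v_{t'}-u_l)(X_n)\to t_l'$ in probability on this event, for every $t'$.

Now apply (2.10) to the bounded superregular function $v_{t'}-v_t$, and then exchange $t$ and $t'$. With $\Psi(t)=v_t(o)$ we get

$$\nu(t)\cdot(t'-t)\le\Psi(t')-\Psi(t)\le\nu(t')\cdot(t'-t).$$

Thus $\Psi$ is differentiable with gradient $\nu(t)$.

Let $\mu$ be a strictly positive probability vector. The function $\Psi(t)-\mu\cdot t$ does not change when a constant is added to all $t_l$, and it is at least $\max_lt_l-\mu\cdot t$. So it attains its minimum, and there $\nu(t)=\mu$. Finitely supported measures are dense, and the proof is complete. ∎

The last theorem of this section identifies the regular term in the increment between two solutions.

**THEOREM 5.** *Let $u\in\mathcal H$ and $P=P_u$. If $v$ solves (1.1) and $w=v-u$ is bounded, then*

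$$w(i)=\sum_{n\ge0}P^n(w-Pw)(i)+E_i\phi(\Theta) \tag{3.15}$$

*for a unique $\phi\in L^\infty(\nu_u)$. Every $\phi\in L^\infty(\nu_u)$ arises from exactly one such $v$.*

PROOF. Formula (3.15), with $\phi(\Theta)=\lim w(X_n)$, follows from Lemmas 2 and 4 and Theorem 3.

Suppose that $v$ and $v'$ give the same $\phi$. By (2.6) and (2.8) the laws $\mathbb P_i^u$ and $\mathbb P_i^v$ are equivalent. So the bounded function $v'-v$, which is superregular for $P_v$, has limit zero along the chain of $v$. Hence $v'\ge v$, and $v'=v$ by symmetry.

Given $\phi$, put

$$h(i)=E_i\phi(\Theta),\qquad k(i)=\lambda^{-1}\log E_ie^{\lambda\phi(\Theta)}.$$

Then $h\le k$. Both functions are bounded by $\|\phi\|_\infty$ and tend to $\phi(\Theta)$ along the chain. By (2.2), $T_g(u+h)\ge u+h$. It suffices to prove $T_g(u+k)\le u+k$ for large $\lambda$, since then $v=\lim_nT_g^n(u+h)$ is the required solution.

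Let $k^*$ and $\omega$ be the maximum and the oscillation of $k$ over the successors of $i$. By (2.1), and by (2.2) with $f=u+k$,

$$T_g(u+k)(i)-u(i)\le\min\{Pk(i)+C\omega^2,\ k^*-c\,\omega\},$$

where the constants depend on $\|\phi\|_\infty$ but not on $\lambda$.

We have $k(i)=\lambda^{-1}\log Pe^{\lambda k}(i)$. Put $K=c^{-1}\log(1/\varepsilon)$. If $\lambda\omega\ge K$, then $k(i)\ge k^*-\lambda^{-1}\log(1/\varepsilon)\ge k^*-c\,\omega$. If $\lambda\omega\le K$, a second order expansion and ellipticity give $k(i)\ge Pk(i)+c'\lambda\omega^2$, with $c'>0$ independent of $\lambda$. So any $\lambda\ge C/c'$ will do. ∎

## 4. Optimality equations of MDP

### 4.1. Linear case

Let $S=\mathbb Z^d$, and let $\mu$ be a finitely supported irreducible step distribution. Let action $e$ make the step $e$, and put $r(i,\alpha)=-\sum_e\alpha_e\log(\alpha_e/\mu_e)$. Then (1.1) says that $h=e^u$ satisfies $\sum_e\mu_eh(i+e)=e^gh(i)$. All solutions are tempered by Lemma 1(a).

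For a probability measure $\nu$ on $\Sigma$, the formula

$$e^{u(i)}=\int_\Sigma e^{\theta\cdot i}\,\nu(d\theta) \tag{4.1}$$

defines a solution. Its chain from the origin is the $\nu$-mixture of the random walks $P_\theta$, so its limiting velocity has the law of $b(\theta)$ under $\nu$. By (2.11) the map $b$ is injective, and so (3.7) gives $\nu_u=\nu$.

Theorem 4 therefore says that (4.1) gives every normalized solution exactly once. This is the classical representation [3], [5] for these walks, and $\nu_u$ is the Martin measure.

### 4.2. Regularized case

Start with any periodic MDP as in Section 2, with rewards $r_{ia}$ for the pure actions. For $\tau>0$, put

$$r(i,\alpha)=\sum_a\alpha_ar_{ia}-\tau\sum_a\alpha_a\log\alpha_a ,$$

as in Geist, Scherrer and Pietquin [8]. Then Assumption 1 holds, and (1.1) reads

$$g+u(i)=\tau\log\sum_a\exp\Big\{\tau^{-1}\Big(r_{ia}+\sum_jq_{ij}(a)u(j)\Big)\Big\}. \tag{4.2}$$

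When the transitions are random, the exponential substitution does not in general make (4.2) linear. Under Assumption 2, Theorem 4 still describes all its tempered solutions.

Alternatively, let the rewards be perturbed by independent standard Gaussian shocks $\xi_a$, observed before each decision. This is a dynamic discrete choice model in the sense of Rust [14]. Here $\Phi_i(y)=E\max_a(r_{ia}+y_a+\xi_a)$. The off-diagonal entries of its Hessian are negative and the row sums are zero, so Assumption 1 holds again.

For $S=\mathbb Z^d$, Assumption 2 holds if the graph is strongly connected and the origin is interior to the convex hull of the mean steps of the actions. Indeed, outside a large ball about the target, a suitable action decreases the expected distance by a fixed amount. From inside the ball, a fixed finite sequence of actions reaches the target with positive probability.

### 4.3. Average case

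Let $u\in\mathcal H$. The pair $(g,u)$ solves the evaluation equation of the policy with matrix $P_u$, and the improvement step returns the same policy. The boundary measure tells exactly how good this unimprovable policy is.

**THEOREM 6.** *In a periodic MDP satisfying Assumptions 1 and 2, the optimal average reward is $\gamma(0)$. For $u\in\mathcal H$, the policy with matrix $P_u$, started at $o$, falls short of it by*

$$\int_\Sigma\{\gamma(0)-\gamma(\theta)+\theta\cdot b(\theta)\}\,\nu_u(d\theta).$$

*It is average optimal if and only if $u$ is periodic.*

PROOF. The bounded solution $u_0$ shows that no policy earns more than $n\gamma(0)+C$ in $n$ steps, and that its own policy earns at least $n\gamma(0)-C$. The policy of $u$ earns $ng+u(o)-E_ou(X_n)$.

In the notation of (3.8),

$$|u(X_n)-u(o)-u_\Theta(X_n)|\le\sum_{k<n}\eta_k,$$

and $|u_\theta-\theta\cdot\chi|\le C$ for $\theta\in\Sigma$. By (3.7) and (3.8), $E_ou(X_n)=nE_o[\Theta\cdot b(\Theta)]+O(\sqrt n)$. This gives the formula, since $\gamma=g$ on $\Sigma$.

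By (2.11) the integrand is positive except at $\theta=0$. By Theorem 4, $\nu_u$ is concentrated at $0$ exactly when $u-u_0$ is constant. ∎

### 4.4. Nilpotent case

Replace $\mathbb Z^d$ by an infinite finitely generated nilpotent group $G$, which acts freely with finitely many orbits and preserves the data. In the definition of a tempered solution, replace $|\chi(i)|$ by the number of steps from $o$ to $i$. The following is a nonlinear form of the theorem of Margulis [13]. Its proof uses the familiar distortion of central commutators.

**THEOREM 7.** *Under Assumptions 1 and 2, every tempered solution is invariant under the commutator subgroup $[G,G]$. Hence Theorem 4, applied to the quotient MDP on $S/[G,G]$, describes all tempered solutions.*

PROOF. Lemmas 1, 2 and 4 do not use commutativity. Let $z=[x,y]$ be a central commutator in $G$. A central element moves all states of one orbit by the same distance. So $w_z(i)=u(zi)-u(i)$ is bounded, and it is superregular for $P_u$. Let $\ell$ be its limit along the chain. By Lemma 4, $w_{z^k}(X_n)\to k\ell$ for every $k$.

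Since $z^{k^2}=[x^k,y^k]$, this element moves each state by $O(k)$ steps. Hence $|w_{z^{k^2}}|=O(k)$ uniformly, and $\ell=0$. By (2.10), $w_z\ge0$. The same holds for $z^{-1}$, so $u$ is invariant under $z$.

If $G$ is not abelian, the last nontrivial term of its lower central series is generated by central commutators. Thus $u$ descends to the quotient MDP by that subgroup, which again satisfies Assumptions 1 and 2. Induction on the nilpotency class proves the first assertion. Finally, $G/[G,G]$ has a subgroup $\mathbb Z^d$ of finite index, with $d\ge1$, so the last quotient is periodic. ∎

### 4.5. The role of the assumptions

The following examples have $S=\mathbb Z$ and $o=0$.

(a) *Assumption 1.* Let the actions be the steps $\pm1$, with zero reward, and let $g=1$. Every function $|i-k|-k$, $k\ge1$, is a tempered solution. All of them send the process from the origin to $-\infty$ with limiting slope $-1$. So the boundary measure does not determine the solution.

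(b) *Assumption 2.* Let the only action be the simple random walk, with zero reward, and let $g=0$. The solutions are the affine functions. So only Dirac measures occur.

(c) *Temperedness.* Let one action make the steps $1$ and $2$ with probability $1/2$ each. Let another make the steps $2$ and $-2$ with probabilities $1/5$ and $4/5$. With the entropy reward of 4.2, both assumptions hold. The function $f(i)=(-2)^i$ satisfies $\partial f=0$. So for every $u\in\mathcal H$, the function $u+f$ is a further solution, not tempered, with the same chain as $u$.
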